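# Polymatroid membership in the memory of a single basis

Claude

*Autonomous unpublished manuscript*

#### Abstract

We solve the membership problem for a matroid polytope exactly, for an arbitrary non-negative real vector, with O(r log n) bits of working memory and a constant number of arithmetic registers. Here r is the rank, n is the number of elements, and the vector is read-only input. The algorithm is deterministic and strongly polynomial, although of high degree. It works for every real-valued polymatroid, with r replaced by the largest support size h of a vertex. For polynomial-time algorithms on integer polymatroids with polynomially bounded values, O(h log n) bits is optimal when h exceeds a constant and h ≤ n^{1−c} for a fixed c > 0. For matroids given by an independence oracle, with r ≤ n/2, at least r − O(log n) bits are necessary.

Keywords: push-relabel algorithms, matroid optimization, submodular function minimization, space complexity.

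# 1 Introduction

Combinatorial algorithms for matroid polytope membership ([3], [12], [7], [13]) maintain a convex combination of bases, and their cost depends on how many bases are active. Olariu [13] keeps this number linear in n by a Carathéodory reduction after each wave of pushes. We ask how much has to be stored at all.

The exact polynomial algorithms known to us for general matroids keep at least one number per element, and usually about n bases or an n × n matrix. The same holds for submodular function minimization, from [11], [15] and the fully combinatorial algorithm [10] to the recent cutting plane algorithm [6]. Sampling reduces the dependence on n, but for real vectors it gives approximate answers [14]. For general convex sets, subquadratic memory can force a deterministic algorithm to make a number of queries polynomial in the inverse accuracy [2].

We show that the space needed to write down a constant number of bases is enough (Theorem 2), and that little less will do (Theorem 3). In particular, no level or excess is stored for each element. An inner procedure works with one active basis and gives an approximate answer. An outer procedure, whose state is one chain of sets, makes the answer exact.

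Several ingredients have earlier sources.

- The exchange with the lowest element of a circuit is the push of [7] and [13].
- Bases with nested spans are used in [14], and a level update like ours occurs in the streaming algorithm of [8].
- The deletion procedure of Lemma 4 is an approximate form of the one in [1].
- Implications between elements follow [11], and extending a function from a ring family is standard (see [15]).
- Lemma 1 and its use in counting phases adapt arguments of [4] and [9].

Let E = {1, …, n}. A *polymatroid function* is a non-decreasing submodular function p : 2^E → ℝ with p(∅) = 0. We write

$$p(e\mid X)=p(X+e)-p(X),\qquad \mathrm{cl}(X)=\{e\in E: p(e\mid X)=0\}.$$

By submodularity, cl is a closure operator and p(cl(X) ∪ Y) = p(X ∪ Y) for all X and Y. A set of the form cl(X) is a *flat*.

A list of elements is *reduced* if no entry lies in the closure of its predecessors. To *reduce* a list is to delete the entries that do. The *height* h is the maximum length of a reduced list, and we assume h ≥ 1. Equivalently, h is the largest support size of a greedy vector. For a matroid it is the rank. For the dimension function of subspaces of a d-dimensional space, or a weighted coverage function on d points, it is at most d.

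Suppose the sets X₀ ⊆ … ⊆ X_m have membership tests. Go through X₀, then X₁ ∖ X₀, and so on, keeping an element only if it lies outside the closure of those already kept. This *scan* produces one reduced list, with a prefix generating each cl(X_i). Hence p increases at most h times along any chain. Also, p(X) can be evaluated from a membership test for X, using O(h log n) further bits and oracle calls on sets of at most h + 1 elements.

We use two extra symbols: ⊤ belongs to every set and ⊥ belongs to none. A *pair* is a member (u, v) of (E + ⊤) × (E + ⊥), so there are

$$N=(n+1)^2$$

pairs. A set Y *separates* (u, v) if u ∈ Y and v ∉ Y.

**Lemma 1.** *Let ρ be a non-negative submodular function on 2^E, and let Z ⊆ W ⊆ E. Suppose every pair (u, v) with u ∈ Z + ⊤ and v ∈ (W ∖ Z) + ⊥ is separated by a set Y_{uv} with ρ(Y_{uv}) ≤ δ. Then some Ẑ ⊆ E satisfies Ẑ ∩ W = Z and ρ(Ẑ) ≤ Nδ.*

*Proof.* Non-negativity and submodularity give

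$$\max\{\rho(X\cup Y),\rho(X\cap Y)\}\le\rho(X)+\rho(Y).\tag{1}$$

Take $\hat Z=\bigcup_u\bigcap_v Y_{uv}$. Both index sets are non-empty, the trace on W is Z, and there are at most N terms. ∎

# 2 Polymatroid membership

The independence polytope of p is

$$I(p)=\{\mathbf x\in\mathbb R_+^E:\ \mathbf x(S)\le p(S)\ \text{ for all } S\subseteq E\}.$$

Given **g** : E → ℝ₊, we look for **x** ∈ I(p) with **x** ≤ **g** and **x**(E) maximum. The vector **g** belongs to I(p) exactly when the maximum is **g**(E). We use the following classical result.

**Theorem 1.** ([5]; see [16, Chapter 44]) *The function*

$$q(X)=\min_{S\subseteq E}\,[\,p(S)+\mathbf g(X\setminus S)\,]$$

*is a polymatroid function, and I(q) = {**x** ∈ I(p) : **x** ≤ **g**}. The vector given by **x**(i) = q({1, …, i}) − q({1, …, i−1}) lies in I(q) and attains the maximum value q(E).*

Our model is as follows. The vector **g** is read-only, p is given by a value oracle, and the output is write-only. The working memory consists of bits and of *registers*, which hold real numbers. Registers are only copied, added, subtracted and compared. Multiplication by a polynomially bounded integer is done by repeated addition.

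## 2.1 Waves with one active basis

The inner procedure maintains one reduced list B. Its entries carry levels φ(b) ∈ {1, …, ℓ} and are kept in non-increasing order of level. The list represents the flats

$$F_t=\mathrm{cl}\{b\in B:\varphi(b)\ge t\},\qquad F_1\supseteq F_2\supseteq\dots\supseteq F_\ell .$$

Reducing the list changes none of these flats. Put val(S) = p(S) + **g**(E ∖ S).

**Algorithm 1** Approximate minimization of val, with integer accuracy k ≥ 1

```
K ← 3nk;  ℓ ← 3kK;  T ← 9k²;  B ← empty list
repeat T times                                       ▷ a wave
    for e ∈ E do                                     ▷ treat e
        t ← least t ∈ {0,…,ℓ} with p(e|F_1)+…+p(e|F_t) ≥ K·g(e),
            or ℓ if there is none
        if t > 0 then insert e into B with level t, and reduce B
    end for
    evaluate val(F_1),…,val(F_ℓ); remember the best flat seen so far
    lower all levels by K; delete the entries of level ≤ 0
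end repeat
return the best flat, as a reduced list
```

Treating e replaces F_s by cl(F_s + e) for s ≤ t and leaves the other flats unchanged. We call $\gamma(e)=\sum_{s\le t}p(e\mid F_s)$, computed before the replacement, the *gain* of e.

**Remark 1.** For a matroid, B is an independent set. Suppose **g**(e) > 0, the element e ∉ B is not a loop, and B + e contains a circuit whose lowest level in B is j < ℓ. Then e replaces an element of level j of that circuit and receives level min{ℓ, j + ⌈K**g**(e)⌉}. A push and a lift thus become a single operation.

**Lemma 2.** *Let M ≥ p(E). Algorithm 1 returns a flat F with val(F) ≤ min val + M/k. It takes a number of steps polynomial in n and k, and uses O(h log(nk)) bits and O(1) registers.*

*Proof.* The list never has more than h + 1 entries, which gives the resource bounds.

Fix a wave and consider the flats just before the lowering. Let θ(e) be the number of flats F_t that contain e. Flats only grow during the treatments, so θ(e) is at least the level t chosen for e in this wave. In particular, θ(e) < ℓ implies γ(e) ≥ K**g**(e). Therefore

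$$
\begin{aligned}
K\sum_{t=1}^{\ell}\mathrm{val}(F_t)&=K\sum_t p(F_t)+\sum_e(\ell-\theta(e))\,K\mathbf g(e)\\
&\le K\sum_t p(F_t)-\sum_e\theta(e)\gamma(e)+\ell\,\gamma(E).
\end{aligned}\tag{2}
$$

Consider the potential $\Psi=\sum_t t\,p(F_t)$. The treatments of the wave increase Ψ by at most $\sum_e\theta(e)\gamma(e)$. The lowering decreases it by

$$\sum_t\min\{t,K\}\,p(F_t)\ \ge\ K\sum_t p(F_t)-K^2M .$$

The potential starts at zero and is never negative. Let G(e) be the total gain of e over all waves. Summing (2) gives

$$K\sum_{\text{waves}}\sum_t \mathrm{val}(F_t)\le TK^2M+\ell\,G(E).\tag{3}$$

It remains to bound G(E). Regard each F_t as the content of a slot. A lowering discards the K bottom slots, moves the others down, and creates K slots containing cl(∅). At most TK + ℓ slots ever exist, and the content of each one only grows.

Let S minimize val. When e ∈ S enters a slot, its gain there is at most its marginal value over the elements of S that entered that slot earlier. So the elements of S together gain at most p(S) in each slot.

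For the other elements, the choice of t gives γ(e) ≤ K**g**(e) + M in every wave. Hence

$$G(E)\le (TK+\ell)\,p(S)+TK\,\mathbf g(E\setminus S)+TnM\le TK\,\mathrm{val}(S)+\ell M+TnM .$$

Substitute this in (3) and divide by KTℓ. The average value of the Tℓ examined flats is at most

$$\mathrm{val}(S)+\frac{KM}{\ell}+\frac{\ell M}{TK}+\frac{nM}{K}=\mathrm{val}(S)+\frac Mk .\qquad∎$$

## 2.2 Frames

The error in Lemma 2 is proportional to p(E). We now construct auxiliary polymatroids whose values are comparable to the remaining error, and whose height is still O(h).

Put f = p − **g**, so that val = f + **g**(E), and put ρ = f − min f. The function ρ is non-negative and submodular, and is used only in the analysis. Fix a minimizer S* of f.

A *frame* consists of a threshold λ ≥ 0 and a chain

$$Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_m\subseteq W,\qquad W=\{e:\mathbf g(e)>\lambda\}.$$

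The sets W_i = Z_i ∖ Z_{i−1}, for 1 ≤ i ≤ m, are the *blocks*. The elements of L = E ∖ W are *light*. We require two properties:

(F1) Z_i = W ∩ cl(Z_i) for every i.

(F2) S* ∩ W is the union of Z₀ and some of the blocks.

By (F1), p increases strictly along the chain, so m ≤ h. Also by (F1), the whole frame is determined by λ and one reduced list with m + 1 marked prefixes. This is how we store it, although the blocks may be very large. The *gap* of the frame is

$$\Delta=\mathbf g(L)+\sum_{i=1}^m|f(Z_i)-f(Z_{i-1})| .$$

**Lemma 3.** *Let a be the largest of the numbers ρ(Z_i), 0 ≤ i ≤ m, and **g**(e), e ∈ L. Then a ≤ Δ ≤ na. In particular, Z₀ is a minimizer if Δ = 0.*

*Proof.* Write d_i = f(Z_i) − f(Z_{i−1}). We have |d_i| ≤ a and m + |L| ≤ n, so Δ ≤ na.

Since p is non-decreasing, f(S*) ≥ f(S* ∩ W) − **g**(L). Add the blocks of S* to Z₀ in increasing order of index. By submodularity, adding W_i changes f by at least d_i. Thus

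$$f(S^*)\ge f(Z_0)+\sum_i\min\{d_i,0\}-\mathbf g(L).$$

On the other hand, $f(Z_j)\le f(Z_0)+\sum_i\max\{d_i,0\}$. So ρ(Z_j) ≤ Δ. Clearly **g**(e) ≤ Δ for e ∈ L. ∎

Assume Δ > 0. The *atoms* of the frame are the blocks, together with the singletons {e} for which e ∈ L and f(Z_m + e) ≤ f(Z_m) + Δ.

For an atom A we compute a set C(A) as follows. Start with X = Z_m ∪ A. For j = m, m−1, …, 1, remove W_j from X if W_j ≠ A and f(X ∖ W_j) ≤ f(X) + Δ. The final X is C(A).

Call a set *stable* if it is the union of Z₀ and some atoms, and contains C(A) whenever it contains the atom A. Unions and intersections of stable sets are stable.

**Lemma 4.** *The set S\* is stable, and every stable set X satisfies ρ(X) ≤ NΔ.*

*Proof.* Let e ∈ S* ∩ L. By (F2), the set Z_m ∪ S* differs from Z_m only in light elements. Monotonicity of p gives f(Z_m + e) ≤ f(Z_m ∪ S*) + **g**(L), and (1) gives f(Z_m ∪ S*) ≤ f(Z_m). So {e} is an atom. Hence S* is the union of Z₀ and some atoms.

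Let A ⊆ S* be an atom, and suppose C(A) ⊄ S*. Take the largest j such that W_j ⊆ C(A) and W_j is disjoint from S*. When W_j was examined, the current set X satisfied

$$X\setminus W_j=X\cap(S^*\cup Z_{j-1}).$$

By (1) and Lemma 3, ρ(X ∖ W_j) ≤ ρ(X) + Δ. So W_j was removed, a contradiction. Thus S* is stable.

For every atom, ρ(Z_m ∪ A) ≤ 2Δ, and therefore ρ(C(A)) ≤ (n + 2)Δ. A stable set is the union of Z₀ and at most n sets C(A). By (1), its ρ-value is at most Δ + n(n + 2)Δ = NΔ. ∎

**Lemma 5.** *Let ε = Δ/(2N⁴). Given the frame and a pair (u, v), we can decide whether some stable set separates the pair. If one does, we can find such a set Y(u, v) whose f-value is within ε of the minimum over all of them. The computation, and a membership test for Y(u, v), need n^{O(1)} steps, O(h log n) bits and O(1) registers.*

*Proof.* Let D be the least stable set containing u. If there is none, or if v ∈ D, then no stable set separates the pair.

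Otherwise, let V consist of the atoms not contained in D whose least stable superset avoids v. For X ⊆ V, let X̄ be the least stable set containing D and the atoms in X. Then X̄ separates (u, v), and

$$\overline{X\cup X'}=\bar X\cup\bar X',\qquad \overline{X\cap X'}\subseteq\bar X\cap\bar X'.\tag{4}$$

Every stable set separating the pair is the union of D and some atoms of V.

Give each block the weight **g**′ = NΔ, and each light atom {e} the weight **g**′ = **g**(e). For a stable set Y put

$$\Phi(Y)=f(Y)+\sum_{\text{atoms }A\subseteq Y}\mathbf g'(A).$$

This function is submodular on stable sets. To see that it is non-decreasing, let Y ⊆ Y′ be stable.

- If they contain the same blocks, then Φ(Y′) − Φ(Y) = p(Y′) − p(Y) ≥ 0.
- Otherwise Φ(Y′) − Φ(Y) ≥ f(Y′) − f(Y) + NΔ ≥ 0, by Lemma 4.

It follows from (4) that

$$p'(X)=\Phi(\bar X)-\Phi(D)$$

is a polymatroid function on V. Along a chain, p′ can increase only when X̄ gains a block or p(X̄) increases. So the height of p′ is at most m + h ≤ 2h. Every weight is at most NΔ, so Lemma 4 also gives p′(V) ≤ (n + 1)NΔ. Finally,

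$$p'(X)-\mathbf g'(X)\ge f(\bar X)-f(D),\tag{5}$$

with equality when the union of D and the atoms in X is stable.

If V is empty, return D. Otherwise run Algorithm 1 on (p′, **g**′) with k = 2(n + 1)N⁵. By Lemma 2, its output X minimizes p′ − **g**′ to within ε. By (5), we can take Y(u, v) = X̄.

We now check the memory. Neither V nor the family of sets C(A) is stored. An atom is named by O(log n) bits. The set C(A) is described by A and one bit per block, and is recomputed when needed, with f evaluated by scanning.

Passing to the least stable superset of a union of Z₀ and atoms adds only blocks. It can therefore be done by at most m + 1 sweeps through the atoms, again keeping one bit per block. This gives a membership test for V and an oracle for p′.

The output X is a flat of p′, stored as a list of at most 2h atoms, and X̄ needs m further bits. These subroutines are nested to constant depth, and each takes polynomially many steps. ∎

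## 2.3 Phases

To *refine* a chain Z₀ ⊂ … ⊂ Z_m by a set Y is to replace it by

$$Z_0\cap Y,\ \ Z_0,\ \ Z_0\cup(Z_1\cap Y),\ \ Z_1,\ \ \dots,\ \ Z_{m-1}\cup(Z_m\cap Y),\ \ Z_m,\ \ Z_m\cup Y,$$

with repetitions removed. In each phase below, the sets Y(u, v) are computed from the old frame while the new chain is being built.

**Algorithm 2** Exact minimization of f

```
start with the frame λ = max g, W = ∅, m = 0, Z_0 = ∅
while the gap Δ is positive do                       ▷ a phase
    ε ← Δ/(2N⁴);  λ′ ← Δ/N³;  W′ denotes {e : g(e) > λ′}
    Y_0 ← Y(⊤,⊥);  accept Y_0;  new chain ← (Y_0 ∩ W′)
    for every pair (u,v) do
        if Y(u,v) exists and f(Y(u,v)) ≤ f(Y_0) + ε then
            accept Y(u,v);  refine the new chain by Y(u,v) ∩ W′
    end for
    replace the frame by λ′ and the new chain
end while
return Z_0
```

**Lemma 6.** *Throughout a phase, the new chain satisfies (F1) with respect to W′. At the end of the phase it is a frame, and its gap is at most Δ/N².*

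*Proof.* Since S* is stable, ρ(Y₀) ≤ ε. So every accepted set has ρ-value at most 2ε.

Let Z be a member of the new chain at any time. It is built by unions and intersections from the traces of accepted sets on W′. If a union or an intersection of two sets separates a pair, then one of the two sets does. So Lemma 1 applies, and gives a set Ẑ with

$$\hat Z\cap W'=Z,\qquad \rho(\hat Z)\le 2N\varepsilon=\lambda'.$$

If some e ∈ W′ ∖ Z were in cl(Z), we would get ρ(Ẑ + e) = ρ(Ẑ) − **g**(e) < 0. This proves (F1).

Monotonicity of p also gives ρ(Z) ≤ ρ(Ẑ) + **g**(E ∖ W′) ≤ (n + 1)λ′. The new gap is therefore a sum of at most n terms, each at most (n + 1)λ′. So it is at most Nλ′ = Δ/N².

For (F2), note that the new chain partitions W′ ∪ {⊤, ⊥} into classes: its first member together with ⊤, its blocks, and the remainder together with ⊥. Refining by Y splits each class according to membership in Y. So no accepted set separates two members of a final class.

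If S* separates a pair, then ρ(Y(u, v)) ≤ ε by Lemmas 4 and 5, and Y(u, v) is accepted. Hence S* splits no final class, which is (F2). ∎

**Lemma 7.** *There are at most N + n phases.*

*Proof.* For a pair with u ≠ v, let κ(u, v) be the minimum of ρ over the subsets of E that separate it. Call the numbers κ(u, v) and **g**(e) *critical*. There are at most N + n of them, and they do not depend on the phase.

For Z ⊆ E, let ν be the largest κ(u, v) over the pairs separated by Z. Lemma 1 with W = E gives ν ≤ ρ(Z) ≤ Nν. By Lemma 3, the gap of every frame therefore lies in [ν, nNν] for some critical ν.

Each phase divides the gap by at least N² > nN. So no such interval contains two of the positive gaps. ∎

We can now state the main result.

**Theorem 2.** *Let p be a real-valued polymatroid function of height h on n elements, given by a value oracle, and let **g** ≥ 0 be a read-only real vector. A deterministic algorithm outputs a vector **x** ∈ I(p) with **x** ≤ **g**, and a set S, such that*

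$$\mathbf x(E)=p(S)+\mathbf g(E\setminus S).$$

*It takes n^{O(1)} steps, independently of the numerical data, and uses O(h log n) bits and O(1) registers. For integer data bounded by U, its total working memory is O(h log n + log U) bits.*

*For a matroid of rank r given by an independence oracle, these bounds hold with h = r.*

*Proof.* The initial frame satisfies (F1) and (F2). By Lemmas 3, 6 and 7, Algorithm 2 returns a minimizer S after O(n²) phases. Each phase applies Lemma 5 O(n²) times.

At any moment we keep the old frame, the new chain, one set Y(u, v), and the value f(Y₀). Earlier accepted sets are forgotten. A refinement is carried out by scanning the refined chain and then discarding its previous description. By Lemma 6, the resulting list with marked prefixes describes the chain exactly. So descriptions never accumulate, and O(h log n) bits and O(1) registers suffice. The algorithm need not know h.

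Comparisons with ε and λ′ are made after multiplying by 2N⁴ and N³, so no division occurs. Each gap is computed afresh from values of p and **g**. Every register thus holds an integer combination of such values, whose coefficients have absolute sum n^{O(1)}. This gives the bound for integer data.

To output **x**, apply the algorithm for each i to the vector that equals **g** on {1, …, i} and is zero elsewhere. This computes the values of q in Theorem 1, and we output their successive differences.

For a matroid, every oracle call concerns a reduced list and at most one further element, so one independence query answers it. ∎

**Remark 2.** Any submodular f with f(∅) = 0 equals p − **g** for **g**(e) = max{0, f(E − e) − f(E)} and a polymatroid function p. Both can be evaluated on demand. Since h ≤ n, the extreme case of Theorem 2 is general submodular function minimization with O(n log n) bits and O(1) registers.

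# 3 Lower bounds on memory

We allow randomized algorithms with fresh random bits, and we do not charge for the query itself. It is written on a write-only tape that is erased after each call. An algorithm *uses s bits* if it has at most 2^s internal states, counting its registers and the last oracle answer.

**Theorem 3.** *Suppose an algorithm decides whether **g** ∈ I(p) with probability at least 2/3, makes at most Q queries, and uses s bits.*

*(a) If it works for all integer instances of height at most h with values at most n², where 2 ≤ h ≤ n, then*

$$s\ge\log_2\binom n{h-1}-\log_2(3Q).$$

*(b) If it works for all matroids of rank at most r given by an independence oracle, where 1 ≤ r ≤ n/2, then*

$$s\ge r-\log_2\big(3Q(2r+1)\big).$$

*Proof.* In each case we fix **g** and choose at random two instances with opposite answers. Their oracles differ only on a family 𝓗, and each fixed set belongs to 𝓗 with probability at most β.

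Run the algorithm on both instances with the same random bits. It must query a member of 𝓗 with probability at least 1/3. For a state c, let π_c be the probability that the next query, starting from c with a blank tape, lies in 𝓗. Then $1/3\le Q\sum_c\pi_c$.

The distribution of that query depends only on c and **g**. So the expectation of π_c over the choice of instances is at most β, and

$$1/3\le Q\,2^s\beta .$$

(a) Put d = h − 1 and **g**(e) = d for all e. Choose a uniformly random d-element set J. For δ ∈ {0, 1} define

$$p_\delta(X)=\begin{cases}|X|(2d-|X|)&\text{if }X\subsetneq J,\\ d^2-\delta&\text{if }X=J,\\ dn&\text{if }X\not\subseteq J.\end{cases}$$

On subsets of J this is a non-decreasing concave function of |X|. All other sets have the maximum value, so a submodular inequality involving one of them follows from monotonicity. Thus p_δ is a polymatroid function, of height at most d + 1.

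We have **g** ∈ I(p₀), while **g**(J) > p₁(J). The oracles differ only at J, so $\beta=1/\binom nd$.

(b) Split the first 2r elements into r parallel pairs uniformly at random, and put **g** = 1/2 on them. Make the other elements loops, with **g** = 0. The vector **g** lies in the polytope of this matroid, but not in the polytope of its truncation to rank r − 1.

The two independence oracles differ only on the transversals of the pairs. So $\beta=2^r/\binom{2r}r\le(2r+1)2^{-r}$. ∎

For polynomial Q, part (a) gives s ≥ (h − 1) log₂(n/h) − O(log n). This matches Theorem 2 up to a constant factor when h ≤ n^{1−c} for a fixed c > 0 and h exceeds a suitable constant.

# 4 Conclusion

Exact membership in a matroid polytope needs neither a family of active bases nor a level for every element. A constant number of labelled lists, each no longer than a basis, is enough, and the same holds for real-valued polymatroids.

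The gain is in memory only. The degree of our running time is far above that of the O(n⁶) bound in [13], and we have not tried to lower it. The algorithm outputs an optimal vector and an optimal set, but not a convex decomposition. We leave open whether the logarithmic factor is needed for matroids, and whether memory proportional to the heights suffices for the intersection of two real-valued polymatroids.

### References

[1] Bixby, R. E., Cunningham, W. H., Topkis, D. M., The partial order of a polymatroid extreme point, Mathematics of Operations Research, vol. 10, pp. 367-378, 1985.

[2] Blanchard, M., Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720, 2024.

[3] Cunningham, W. H., Testing membership in matroid polyhedra, Journal of Combinatorial Theory Series B, vol. 36, pp. 161-188, 1984.

[4] Devanur, N. R., Dughmi, S., Schwartz, R., Sharma, A., Singh, M., On the approximation of submodular functions, arXiv:1304.4948, 2013.

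[5] Edmonds, J., Submodular functions, matroids, and certain polyhedra, in Combinatorial Structures and Their Applications, Gordon and Breach, pp. 69-87, 1970.

[6] Ene, A., Nguyen, H. L., A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403, 2026.

[7] Frank, A., Miklós, Z., Simple push-relabel algorithms for matroids and submodular flows, Japan Journal of Industrial and Applied Mathematics, vol. 29, pp. 419-439, 2012.

[8] Garg, P., Jordan, L., Svensson, O., Semi-streaming algorithms for submodular matroid intersection, Proceedings of IPCO, 2021.

[9] Goemans, M. X., Gupta, S., Jaillet, P., Discrete Newton's algorithm for parametric submodular function minimization, Proceedings of IPCO, 2017.

[10] Iwata, S., A fully combinatorial algorithm for submodular function minimization, Journal of Combinatorial Theory Series B, vol. 84, pp. 203-212, 2002.

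[11] Iwata, S., Fleischer, L., Fujishige, S., A combinatorial strongly polynomial algorithm for minimizing submodular functions, Journal of the ACM, vol. 48, pp. 761-777, 2001.

[12] Narayanan, H., A rounding technique for the polymatroid membership problem, Linear Algebra and its Applications, vol. 221, pp. 41-57, 1995.

[13] Olariu, E. F., A new strategy for push-relabel algorithm framework for matroid optimization, Technical Report TR 13-01, Faculty of Computer Science, University "Alexandru Ioan Cuza" of Iași, 2013.

[14] Quanrud, K., Faster exact and approximation algorithms for packing and covering matroids via push-relabel, arXiv:2303.01478, 2023.

[15] Schrijver, A., A combinatorial algorithm minimizing submodular functions in strongly polynomial time, Journal of Combinatorial Theory Series B, vol. 80, pp. 346-355, 2000.

[16] Schrijver, A., Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.
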